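\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{On the simulation of densely connected networks of nonlinear spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\it Precise simulators of spiking networks deliver each spike to each of its targets, at a cost of order $N^2$ for $N$ densely connected neurons. We show that this cost can be avoided when the connectivity is structured. We consider heterogeneous, noise-free, adaptive exponential or quartic neurons without cutoff, with exponentially decaying synaptic currents and a bounded total synaptic weight per neuron. For uniform all-to-all coupling, coupling of bounded rank, and a class of analytic distance-dependent couplings, we compute every spike time in $[0,T]$ within $\eps$, in time $N$ times a polynomial in $\log(N/\eps)$, $T$ and the number of digits of the parameters. The algorithm composes the effects of the synaptic events once and shares the result among all their targets. We then locate the limit of such savings. For coupling of rank $r$, fixed $T$ and $\eps=N^{-A}$ with $A\le\log N$, the cost is $N^{1+o(1)}$ when $\log\binom{r+A}{A}/\log N$ tends to zero. When this ratio tends to infinity, the exponential model requires time $N^{2-o(1)}$, unless the strong exponential time hypothesis fails.
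\end{abstract}

\section{Introduction}

Much of our understanding of the collective behavior of neurons comes from simulated networks. A common unit in these networks is the bidimensional integrate-and-fire neuron, in its quadratic \citep{izh}, exponential \citep{bg} or quartic \citep{t08} version, in which the spike is an explosion of the membrane potential. \citet{t10} showed that the explosion degrades fixed time-step schemes, and proposed to reach a prescribed precision by using the potential as the independent variable near a spike. His analysis concerns one neuron, and he points to very large networks, such as that of \citet{ie}, as its application. We ask here what a prescribed precision on every spike of a large network costs.

The neurons $i=1,\dots,N$ obey
\begin{equation}\label{eq:model}
\begin{cases}
\dot v_i=F(v_i)-w_i+I_i+g_i,\\
\dot w_i=a_i(b_iv_i-w_i),\\
\dot g_i=-\sigma_ig_i,\qquad g_i(0)=0.
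\end{cases}
\end{equation}
Neuron $i$ spikes when $v_i$ reaches $+\infty$. Then $v_i$ is reset to $c_i$, and $w_i$ increases by $d_i$. The synaptic current $g_i$ jumps when a spike is received. We fix an integer $L\geq1$.

\begin{Assump}\label{as:neuron}
Either $F(v)=e^v-v$, or $F$ is a polynomial with rational coefficients, even degree $m\ge4$ and positive leading coefficient. Moreover $a_i,\sigma_i\in[1/L,L]$, $b_i\in[0,L]$, and $c_i,d_i,I_i,v_i(0),w_i(0)\in[-L,L]$.
\end{Assump}

We describe the synapses in groups.

\begin{definition}
Let $r,p\ge1$, and give each neuron a label $u_i\in\R^r$. A \emph{bundle} $\alpha$ consists of a source neuron $j_\alpha$, an interval $\mathcal T_\alpha\subset\{1,\dots,N\}$ of targets, a polynomial $V_\alpha$ on $\R^r$ of degree at most $p$, and a delay $\delta_\alpha\ge0$. When $j_\alpha$ spikes at time $t$, the current $g_i$ of each $i\in\mathcal T_\alpha$ increases by the weight $V_\alpha(u_i)$ at time $t+\delta_\alpha$. We write $P$ for the number of bundles.
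\end{definition}

\begin{Assump}\label{as:weights}
For every $i$, $\sum_{\alpha:\,i\in\mathcal T_\alpha}|V_\alpha(u_i)|\le L$.
\end{Assump}

Any connectivity can be written with one bundle per synapse, but many networks with of order $N^2$ synapses need only $O(N)$ bundles. This holds for uniform coupling between a bounded number of populations, and for rings in which each neuron projects uniformly onto an arc. It also holds for the low-rank weights $u_i\cdot u_j'$ used to model cortical computation \citep{mo}, where $P=N$ and $p=1$.

Let $T\ge1$ be an integer. We write $t_i^n$ for the time of the $n$th spike of neuron $i$, and set $t_i^n=T$ if this spike does not occur before $T$. To \emph{simulate the network with precision $\eps$}, where $0<\eps<1$, is to compute every $t_i^n$ within $\eps$. In an active network consecutive spikes are about $1/N$ apart, so that recovering their order already calls for $\eps\ll1/N$.

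Existing methods are costly either in $N$ or in $1/\eps$ \citep{review}. Time-stepping schemes can exploit structured connectivity to sum the inputs quickly, but they have a fixed order, and their cost grows as a power of $1/\eps$ \citep{hansel,st,rc,dou}. Precise schemes stop the integration of a neuron at each spike that it receives \citep{morrison}, so their cost is at least the number of these receptions. The algorithm of \citet{engelken} comes within a logarithm of that number for one-variable neurons, and remains quadratic on dense networks.

Our main result, Theorem~\ref{th:main}, replaces the number of synapses by the number of bundles. For fixed $r$ and $p$, the remaining factor is polynomial in $T$ and in the numbers of digits involved. We know of no earlier bound for these neurons that is both subquadratic in $N$ and polylogarithmic in $1/\eps$, even for uniform coupling.

We begin in section~\ref{sec:errors} by bounding the propagation of errors, uniformly in $N$. Section~\ref{sec:algo} gives the algorithm. It also treats distance-dependent coupling, and the quadratic model with a large cutoff and delays bounded below. Section~\ref{sec:limit} shows, under a standard hypothesis, that quadratic cost returns when rank and precision are both large. Two estimates on a single neuron are proved in the appendices.

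Throughout, $\log$ is in base two, and $C$ denotes constants that depend only on $F$ and $L$ unless otherwise stated. Running times refer to a deterministic random access machine with words of logarithmic length. Its inputs are dyadic numbers with at most $Z$ binary digits on either side of the point.

\section{Error Propagation in the Network}\label{sec:errors}

In this section the data may be arbitrary real numbers satisfying Assumptions~\ref{as:neuron} and~\ref{as:weights}.

\subsection{Sensitivity of the spike times of one neuron}

Choose an integer $C_0\ge0$ such that $H=F+C_0\ge1$, with $C_0=0$ for the exponential model. Write $v^\pm=\max(\pm v,0)$ and set
\[
\phi(v)=\int_v^\infty\frac{dx}{H(x)},\qquad
\beta(v)=\int_v^\infty\frac{x^+\,dx}{H(x)}.
\]
Near a spike, $\phi$ approximates the time that remains, and $ab\beta$ approximates the remaining increase of $w$. They are the leading terms of the phase-plane description of \citet{t10}. As $v\to\infty$, we have $\phi\asymp e^{-v}$ and $\beta\asymp ve^{-v}$ in the exponential case, and $\phi\asymp v^{1-m}$ and $\beta\asymp v^{2-m}$ in the polynomial case. Both functions are Lipschitz on $\R$, and $\beta$ is bounded.

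\begin{definition}
A \emph{perturbed trajectory} with a prescribed input $g(t)$ follows the first two equations of \eqref{eq:model} and the reset rule, apart from finitely many interventions of two kinds:
\begin{itemize}
\item a jump of $(v,w)$, whose cost is $|\Delta v|+|\Delta w|$;
\item a reset at a finite value of $v$, which counts as a spike and costs $\phi(v)+\beta(v)$.
\end{itemize}
Its \emph{defect} is the sum of these costs.
\end{definition}

\begin{lemma}\label{lem:bounds}
There are positive constants $h_0,G,R,\eta_0$, depending only on $F$ and $L$, with the following properties.
\begin{enumerate}
\item If all presynaptic spike trains have interspike intervals at least $h_0$, then $|g_i|\le G-1$.
\item A perturbed trajectory with $|g|\le G$ and defect at most $\eta_0$ has interspike intervals at least $h_0$. It satisfies $|w|\le R$, $v\ge-R$, and $\int_s^t|v|\le C(1+t-s)$ for $s\le t$.
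\item Every solution of the network has interspike intervals at least $h_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stab}
Consider two perturbed trajectories of one neuron, with the same initial condition. Suppose that their inputs $g,\tilde g$ are bounded by $G$, and that their defects sum to $\eta\le\eta_0$. Let $t^n,\tilde t^n\in[0,T]$ be their spike times, and put $t_*=\min(t^n,\tilde t^n)$.
\begin{enumerate}
\item If $g=\tilde g$, then $|t^n-\tilde t^n|\le e^{CT}\eta$.
\item If $\eta=0$, then
\[
|t^n-\tilde t^n|\le CT\int_0^{t_*}(t_*-s)^{2/3}e^{C(t_*-s)}|g(s)-\tilde g(s)|\,ds.
\]
\end{enumerate}
\end{lemma}

These lemmas are proved in appendices~\ref{app:bounds} and~\ref{app:stab}. The factor $(t_*-s)^{2/3}$ says that a neuron about to explode is almost insensitive to its input. It lets us close the feedback loop even when there are no delays.

\subsection{Error accumulation through recurrent connections}

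Let $\mathcal A$ be the compact set of families $\bt=(t_i^n)$ in $[0,T]$ such that $t_i^{n+1}\ge\min(t_i^n+h_0,T)$. In such a family each neuron has at most $K=1+T/h_0$ spikes before $T$. Given $\bt\in\mathcal A$, compute the currents that these spikes produce, drive each neuron with its current, and call the resulting spike times $\Gamma\bt$. By Lemma~\ref{lem:bounds}, $\Gamma$ maps $\mathcal A$ into itself, and its fixed points are the solutions of the network.

\begin{lemma}\label{lem:loop}
The network has a unique solution $\bt^*$ on $[0,T]$.
\begin{enumerate}
\item If $\bt_0,\bt_1,\ldots\in\mathcal A$ satisfy $\|\bt_{l+1}-\Gamma\bt_l\|_\infty\le\xi$, then
\[
\|\bt_l-\bt^*\|_\infty\le e^{CT^4}(2^{-l}+\xi).
\]
\item Change each initial condition by at most $\xi$, and the weights onto each neuron by at most $\xi$ in total, preserving the assumptions. Then the spike times change by at most $e^{CT^4}\xi$.
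\end{enumerate}
\end{lemma}

\begin{proof}
For $\gamma>0$, give $\mathcal A$ the distance
\[
\dist(\bt,\tilde\bt)=\max_{i,n}\Big|\int_{t_i^n}^{\tilde t_i^n}e^{-\gamma s}\,ds\Big|.
\]
It lies between $e^{-\gamma T}\|\bt-\tilde\bt\|_\infty$ and $\|\bt-\tilde\bt\|_\infty$. The derivative of $\chi(s)=e^{-\sigma_i s}\mathbf 1_{s\ge0}$ is a measure on $[0,\infty)$ of total variation $2$. Hence, for $t\le\tilde t$,
\begin{equation}\label{eq:shift}
\int_0^Te^{-\gamma s}|\chi(s-\delta_\alpha-t)-\chi(s-\delta_\alpha-\tilde t)|\,ds
\le2e^{-\gamma\delta_\alpha}\int_t^{\tilde t}e^{-\gamma s}\,ds.
\end{equation}
Summing over spikes and bundles gives $\int_0^Te^{-\gamma s}|g_i-\tilde g_i|\le2LK\dist(\bt,\tilde\bt)$. We multiply the bound of Lemma~\ref{lem:stab}(ii) by $e^{-\gamma t_*}$ and obtain
\[
\dist(\Gamma\bt,\Gamma\tilde\bt)\le CT^2\sup_{x\ge0}\big(x^{2/3}e^{-(\gamma-C)x}\big)\dist(\bt,\tilde\bt).
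\]
The supremum is at most $(\gamma-C)^{-2/3}$. If $\gamma$ is a large constant times $T^3$, then $\Gamma$ contracts by a factor $1/2$. This gives existence, uniqueness, and $\dist(\bt_l,\bt^*)\le2^{-l}T+2\xi$, which proves (i).

For (ii), we may assume $2\xi\le\eta_0$. Let $\bt'$ solve the modified network, and regard the change of initial condition as a jump at time $0$. The two parts of Lemma~\ref{lem:stab} give $\|\bt'-\Gamma\bt'\|_\infty\le e^{CT}\xi$. Now apply (i) to the constant sequence $\bt'$.
\end{proof}

\section{Shared Expansion Simulation Algorithm}\label{sec:algo}

We use the notation
\[
\Lambda=\lceil\log(1/\eps)\rceil+T^4,\qquad B=\Lambda+Z+\log(N+P).
\]

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:neuron} and~\ref{as:weights}, for every integer $1\le k\le\Lambda$, the network can be simulated with precision $\eps$ in time
\begin{equation}\label{eq:cost}
C\,\big(P+N2^{\Lambda/k}\big)\binom{r+pk}{r}^{C}B^C.
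\end{equation}
In particular, the choice $k=\Lambda$ gives time $C(N+P)(pB)^{Cr}$.
\end{theorem}

By Lemma~\ref{lem:loop}, it suffices to evaluate $\Gamma$ accurately $O(\Lambda)$ times. The difficulty is that one integration step may contain very many received spikes, each of which breaks the smoothness of the solution in time. We therefore multiply the vector field by an auxiliary parameter $\lambda$, leave the synaptic jumps unchanged, and expand in $\lambda$. The solution is analytic in $\lambda$ however many spikes are received. Its Taylor coefficients are polynomials in the state, parameters and label of the neuron, and different neurons can share them.

Set
\[
D=\binom{r+pk}{r},\qquad \Delta=2^{-\lceil\Lambda/k\rceil},\qquad
\xi=2^{-C_1\Lambda},\qquad q=4C_1k,
\]
where $C_1$ is a large integer constant. Here $\Delta\le1/2$ is the relative step, $\xi$ is a tolerance, and $q$ is the order of the expansion. Note that $\Delta^q\le\xi^4$ and $D>\max(r,p,k)$.

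\subsection{Composition of synaptic events}

Fix $\bt\in\mathcal A$, with dyadic entries of $O(\Lambda)$ digits. An \emph{event} is a bundle together with one spike of its source, and it occurs at the spike time plus the delay. We keep only the events before $T$, of which there are $M\le KP$.

We work with polynomials in $v,w,g,z,a,b,I,\sigma$ and the components of $u$. The variable $z$ stands for $e^v$, and is omitted when $F$ is a polynomial. Let $f=F(v)-w+I+g$, with $e^v$ replaced by $z$. Differentiation along \eqref{eq:model} is the operator
\[
\mathcal L=f\,\partial_v+zf\,\partial_z+a(bv-w)\,\partial_w-\sigma g\,\partial_g .
\]
An event with polynomial $V$ acts by the substitution $S_V:g\mapsto g+V(u)$.

Give the components of $u$ degree $1/p$, and the other variables degree $1$. Then $S_V$ does not raise the degree, and $\mathcal L$ raises it by at most a constant integer $\mu$. Consider the space
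\[
\mathcal V=\Big\{\sum_{n=0}^q\lambda^nQ_n:\ \deg Q_n\le1+\mu n\Big\}.
\]
Modulo $\lambda^{q+1}$, it is preserved by $S_V$ and by
\[
E(h)=\sum_{n=0}^q\frac{(\lambda h\mathcal L)^n}{n!},
\]
and we have $E(h)E(h')=E(h+h')$. We store these operators as matrices. The inequality
\begin{equation}\label{eq:binom}
\binom{r+x+y}{r}\le\binom{r+x}{r}\binom{r+y}{r}
\end{equation}
shows that their size is
\[
\dim\mathcal V\le(q+1)(2+\mu q)^8\binom{r+p(1+\mu q)}{r}\le D^C.
\]

Suppose that the events reaching neuron $i$ in $(s,t]$ occur at times $s_1\le\dots\le s_l$ and have polynomials $V_1,\dots,V_l$. Define
\[
\Pi_i(s,t)=E(s_1-s)S_{V_1}E(s_2-s_1)\cdots S_{V_l}E(t-s_l),
\]
which is $E(t-s)$ if $l=0$. By Taylor's formula, $E(h)$ is composition with the flow of the $\lambda$-scaled vector field over time $h$, to order $q$ in $\lambda$. Thus $\Pi_i(s,t)$, applied to the coordinates $v,w,g$, gives the Taylor polynomials in $\lambda$ of the state at time $t$, as functions of the state at time $s$.

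\begin{lemma}\label{lem:tree}
After a precomputation of cost $(N+P)(BD)^C$, any matrix $\Pi_i(s,t)$, where $s\le t$ lie in $[0,T]$ and have $O(\Lambda)$ digits, can be computed exactly in time $(BD)^C$.
\end{lemma}

\begin{proof}
To an event at time $s'$ with polynomial $V$, associate $\hat S=E(s')S_VE(-s')$. Then
\[
\Pi_i(s,t)=E(-s)\,\hat S_1\cdots\hat S_l\,E(t).
\]
Sort all events by time, and place them at the leaves of a balanced binary tree. For a node and an index $i$, consider the ordered product of the matrices $\hat S$ of the events below that node which reach $i$.

If the node has $n$ leaves, their target intervals cut $\{1,\dots,N\}$ into at most $2n+1$ intervals. On each of these the product does not depend on $i$. We store these intervals and products at the node. They are obtained by merging the lists of the two children, with one matrix multiplication per interval. The whole tree takes $O(M\log(M+2))$ multiplications.

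The events in $(s,t]$ form a range of leaves, which is a disjoint union of $O(\log(M+2))$ subtrees. We locate $i$ in the list of each by binary search, and multiply the stored matrices in order.

It remains to bound the length of the numbers. Every product above has the form $E(h_0)S_{V_1}E(h_1)\cdots S_{V_l}E(h_l)$, where the $h_j$ have $O(B)$ digits and $\sum|h_j|\le2T$. Since $S_VS_{V'}=S_{V+V'}$, its coefficient of $\lambda^n$ is a linear combination of operators
\[
S_{U_0}\mathcal LS_{U_1}\cdots\mathcal LS_{U_n},
\]
where each $U_j$ is a sum of at most $M$ of the given polynomials. The scalar coefficients are $\prod_j h_j^{n_j}/n_j!$ with $\sum n_j=n$. Their moduli sum to at most $(2T)^n$, and they have a common denominator $q!\,2^{O(qB)}$. Each operator is a product of at most $2q+1$ matrices whose entries have modulus at most $2^{(BD)^C}$ and a fixed common denominator of that size. Hence all our numbers have $(BD)^C$ digits.
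\end{proof}

\subsection{Integration steps adapted to the explosion}

Put $\rho(v)=1$ for the exponential model and $\rho(v)=1+|v|$ for a polynomial model. The local time scale of the equation is $\ell(v)=\rho(v)/H(v)$.

\begin{lemma}\label{lem:step}
There is a constant $c_0>0$ with the following property. Suppose that at time $s$ neuron $i$ has $v\ge-R$, $|w|\le R$ and $|g|\le G$, and that $0\le t-s\le c_0\Delta\,\ell(v)$. Then it does not spike in $[s,t]$. The polynomials given by $\Pi_i(s,t)$, evaluated at $\lambda=1$, approximate its state at time $t$ within $C\rho(v)\Delta^q$.
\end{lemma}

\begin{proof}
For $v\ge-R$ we have $(1+|v|)\ell(v)\le C$. We also have $|F(v')|\le CH(v)$ for complex $v'$ with $|v'-v|\le\rho(v)$.

Let $\lambda$ be complex with $|\lambda|\le1/\Delta$, so that $|\lambda|(t-s)\le c_0\ell(v)$. The jumps received in $(s,t]$ have total size at most $L(1+(t-s)/h_0)\le C$. The current satisfies a linear equation, and therefore stays bounded by $C$.

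Consider the polydisc of radii $\rho(v)$ and $1$ around $(v,w)$. While the solution remains there, its first coordinate moves by at most $Cc_0\ell(v)H(v)=Cc_0\rho(v)$. Its second coordinate moves by at most $Cc_0\ell(v)(1+|v|)\le Cc_0$. For small $c_0$ it cannot leave the polydisc.

The increments of the three coordinates are thus holomorphic in $\lambda$ and bounded by $C\rho(v)$. By Cauchy's estimate, their $n$th Taylor coefficients are at most $C\rho(v)\Delta^n$. Sum over $n>q$.
\end{proof}

Choose an integer $\theta>L$ with $\phi(\theta)+\beta(\theta)\le\xi$. We take $\theta=O(\log(1/\xi))$ in the exponential case and $\theta=O(\xi^{-1/2})$ in the polynomial case. A \emph{sweep} builds the tree for $\bt$, and then repeats the following operations for each neuron, from time $0$ to time $T$.
\begin{enumerate}
\item Choose as time step a power of two between $\frac14c_0\Delta\ell(v)$ and $c_0\Delta\ell(v)$. Shorten the last step so that it ends at $T$.
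\item Obtain $\Pi_i(s,t)$ from the tree. Evaluate the three polynomials within $\xi^4$, at $\lambda=1$, $z=e^v$, and the state, parameters and label of the neuron. The results, kept with $O(\Lambda)$ digits, form the new state.
\item If $v\ge\theta$, record a spike and apply the reset.
\end{enumerate}
For the exponential model, the steps near a spike raise $v$ by an amount of order $\Delta$, like the voltage steps of \citet{t10}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Follow the exact flow during each step, and jump to the computed state at its end. This defines a perturbed trajectory, with an input $\tilde g$ that includes the errors made on the current.

We show by induction that Lemma~\ref{lem:bounds}(ii) applies during the first $1/\xi$ steps. While it applies, Lemma~\ref{lem:step} bounds the total error of a step by $C\theta\xi^4\le\xi^2$. Errors in the current decay, so $|\tilde g-g_i|\le\xi$, and hence $|\tilde g|\le G$. There are at most $K$ resets, each of cost at most $\xi$. Even after one more step and reset, the defect is at most $(K+2)\xi$. This is less than $\eta_0$ when $C_1$ is large, which closes the induction.

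Next we count the steps. There is a constant level above which $H$ increases and $\dot v\ge H(v)/2$. A full step started below this level has length at least $\Delta/C$. A full step started above it raises $v$ by at least $\Delta\rho(v)/C$, so at most $C\log(1/\xi)/\Delta$ such steps lead to a reset. The number of steps is therefore at most
\[
CT\log(1/\xi)/\Delta.
\]
For large $C_1$ this is less than $1/\xi$, so the induction covers the whole sweep.

The output belongs to $\mathcal A$ by Lemma~\ref{lem:bounds}. Its entries have $O(\Lambda)$ digits, because $\ell\ge\xi^C$ on $[-R,\theta]$. We apply Lemma~\ref{lem:stab}(i) with input $\tilde g$, and then Lemma~\ref{lem:stab}(ii) to $\tilde g$ and $g_i$. This shows that the output is within $e^{CT}\xi$ of $\Gamma\bt$, with $C$ independent of $C_1$.

Start from the empty spike trains and perform $C_1\Lambda$ sweeps. By Lemma~\ref{lem:loop}, the final error is at most $e^{CT^4}2^{-C_1\Lambda}$, which is at most $\eps$ for large $C_1$. Each sweep builds one tree and makes $O(NT\Lambda2^{\Lambda/k})$ queries. Lemma~\ref{lem:tree} then gives \eqref{eq:cost}. For $k=\Lambda$, use $D\le(1+p\Lambda)^r$.
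\end{proof}

\subsection{Distance-dependent connections}

Fix a dimension $r$ and a kernel $\mathcal K:[-1,1]^r\to[-L,L]$. We assume that it is smooth away from the origin, with
\begin{equation}\label{eq:kernel}
|\partial^{\mathbf n}\mathcal K(x)|\le\mathbf n!\,C_{\mathcal K}^{1+|\mathbf n|}\,|x|^{-|\mathbf n|}\qquad(x\ne0)
\end{equation}
for all multi-indices $\mathbf n$. We also assume that its values, and its derivatives at nonzero points, can be computed in time polynomial in the order and in the numbers of digits of the argument and result. Gaussians, differences of Gaussians and $e^{-|x|}$ are examples.

\begin{theorem}\label{th:space}
Consider neurons satisfying Assumption~\ref{as:neuron}, at arbitrary positions $u_i\in[0,1)^r$, coupled all-to-all with weights $\mathcal K(u_i-u_j)/N$ and a common delay, possibly zero. This network can be simulated with precision $\eps$ in time $CN(\Lambda+Z+\log N)^C$, where $C$ also depends on $r$ and $\mathcal K$.
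\end{theorem}

\begin{proof}
Sort the neurons by the interleaved binary digits of their coordinates. The neurons in any half-open dyadic cube then have consecutive indices.

For each source $j$, start from the unit cube. Subdivide a cube of side $s>2^{-Z}$ whenever its distance to $u_j$ is less than $C_2s$. This produces a partition into $O(Z)$ cubes. A cube of side $2^{-Z}$ contains only one possible position, and we use a constant polynomial there. On any other cube we use the Taylor polynomial of degree $p$ of $\mathcal K(\cdot-u_j)$ at the center. By \eqref{eq:kernel}, its error is at most $C2^{-p}$ if $C_2$ is large.

Divide these polynomials by $N$, and round their coefficients to a number of digits polynomial in $p+Z+\log N$. We obtain $O(NZ)$ bundles, and the weights onto each neuron have changed by at most $C2^{-p}$ in total. Let $p$ be a large constant times $\Lambda$. By Lemma~\ref{lem:loop}(ii), with $L+1$ in place of $L$, the spike times change by at most $\eps/2$. Apply Theorem~\ref{th:main} with precision $\eps/2$.
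\end{proof}

\subsection{The quadratic model}

When $F$ is quadratic, $\beta$ diverges, and spikes must be defined by a finite cutoff $\Theta$. The neuron then remains sensitive to its input until it spikes. Delays compensate for this.

\begin{theorem}\label{th:quad}
Let $F$ be a quadratic polynomial with rational coefficients and positive leading coefficient, and keep the other assumptions. Suppose that all delays are at least $1/L$. There is $\Theta_0(F,L)$ such that Theorem~\ref{th:main} holds for every fixed integer cutoff $\Theta\ge\Theta_0$, with constants that also depend on $\Theta$.
\end{theorem}

\begin{proof}
Define $\phi$ and $\beta$ with upper limit $\Theta$, and allow only jumps that stay below $\Theta$. The proof changes in three places.

In appendix~\ref{app:bounds}, take $R=\Theta$. Then $\underline v$, $\overline v$ and $1/h_0$ are of order $\sqrt R$, and $\beta(0)=O(\log R)$. The bound \eqref{eq:window} becomes $O(\sqrt R\log R)$, which is still $o(R)$. So Lemma~\ref{lem:bounds} holds for large $\Theta$. Since $\overline v<\Theta$, we also have $\dot\phi\le-1/2$ near the cutoff.

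Appendix~\ref{app:stab} then proves Lemma~\ref{lem:stab} with $(t_*-s)^{2/3}$ replaced by $1$. By \eqref{eq:shift}, the contraction factor in Lemma~\ref{lem:loop} is at most $CT^2e^{-\gamma/L}$ for $\gamma\ge C$. Thus that lemma also holds.

In the algorithm, take $\rho=1$ and $\ell(v)=\Theta-v$, and reset when $v\ge\Theta-\xi$, at cost $O(\xi)$. The vector field is bounded on the relevant polydiscs. For small $c_0$, Lemma~\ref{lem:step} holds, and a step covers at most half of the distance to the cutoff. Above $\overline v$, each full step multiplies this distance by at most $1-\Delta/C$. The number of steps obeys the same bound as before.
\end{proof}

\section{Rank, Precision and Quadratic Cost}\label{sec:limit}

A network \emph{of rank at most $r$} has no delays and has weights $u_i\cdot u_j'$, where the vectors are given and have at most $r$ components. Multiplying its weight matrix by a vector takes only $O(Nr)$ operations. One might therefore hope to replace the binomial coefficient in \eqref{eq:cost} by a polynomial in $r$ and $k$. We show that this would contradict a standard hypothesis.

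The \emph{orthogonal vectors hypothesis} concerns two lists of $n$ vectors in $\{0,1\}^{\lfloor c_*\log n\rfloor}$. It states that for every $\delta>0$ there is $c_*\ge1$ such that no algorithm decides in time $O(n^{2-\delta})$ whether some vector of the first list is orthogonal to one of the second. It follows from the strong exponential time hypothesis \citep{williams}.

\begin{theorem}\label{th:rank}
Let $1\le r=r(N)\le N$ and $1\le A=A(N)\le\log N$ be integers computable in time $O(N)$, and put
\[
\kappa=\frac{\log\binom{r+A}{A}}{\log N}.
\]
Fix $T$. Consider the simulation with precision $N^{-A}$ of networks of rank at most $r$ that satisfy Assumptions~\ref{as:neuron} and~\ref{as:weights}, with $Z\le\log^3N$.
\begin{enumerate}
\item If $\kappa\le1$, it can be done in time $CN^{1+C\sqrt\kappa}\log^CN$, where $C$ also depends on $T$.
\item Let $F(v)=e^v-v$, $L\ge10$ and $T\ge5$, and assume the orthogonal vectors hypothesis. For every $\delta>0$ there is $\kappa_0$ such that, if $\kappa\ge\kappa_0$ for all large $N$, it cannot be done in time $O(N^{2-\delta})$.
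\end{enumerate}
\end{theorem}

For example, rank $N^{o(1)}$ allows time $N^{1+o(1)}$ for every fixed $A$. At rank $N^{0.01}$, a sufficiently large fixed $A$ rules out time $N^{1.99}$ in the setting of (ii).

\begin{proof}
For (i), take $k=A\lceil\kappa^{-1/2}\rceil$. Since $\kappa\ge1/\log N$, we have $k\le\Lambda$ for large $N$. Also $2^{\Lambda/k}\le CN^{\sqrt\kappa}$, and \eqref{eq:binom} gives $\binom{r+k}{r}\le N^{2\sqrt\kappa}$. Apply Theorem~\ref{th:main} with $P=N$ and $p=1$.

For (ii), we may assume $\delta\le1/4$. Let $c_*$ correspond to $\delta/2$ in the hypothesis, and set $\kappa_0=1100c_*$. Given two lists of $n$ vectors, with $n$ large, put $N=4n$ and $k=\lfloor A/90\rfloor\le\log n$. We shall count the orthogonal pairs by means of $2k+1$ simulations.

\emph{A matrix of low rank.} Since $N^{\kappa_0}\le\binom{r+A}{A}\le N^{2A}$, we have $A\ge\kappa_0/2$ and $k\ge A/180$. Split the coordinates into $k$ blocks of nearly equal size. Let $W_{ij}\in\{0,\dots,k\}$ be the number of blocks on which the $i$th vector of the first list and the $j$th vector of the second are not orthogonal. We must detect a zero entry of $W$.

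Index the components of a label by a block and a binary pattern on that block. For $i$, record which pattern it has on each block. For $j$, record which patterns it is not orthogonal to. This factors $W$ through a dimension
\[
r'\le2kN^{c_*/k}\le AN^{180c_*/A}\le N^{1/3}\log N.
\]
On the other hand, $\binom{r+A}{A}\le(e(1+r/A))^A$ gives $r/A\ge N^{\kappa_0/A}/e-1$. As $N^{1/A}\ge2$ and $\kappa_0\ge180c_*+3$, it follows that $r'\le r$.

\emph{The network.} All neurons have $a=\sigma=1$, $b=d=I=w(0)=0$ and $c=-10$. Then $w=0$ at all times, and a neuron at potential $v$ without input spikes after time $\phi(v)$. Let $T_0=\phi(0)$. We have $F(v)\ge1+v^2/2$ for $v\ge0$, so $T_0\le\pi/\sqrt2<2.23$. We have $F(v)\le1+|v|$ for $v\le0$, so $\phi(-10)\ge T_0+\ln11>2T_0$.

Let $h=n^{-10}$. There are $3n$ sources $(j,l)$, with $1\le j\le n$ and $l\in\{0,1,2\}$. They receive no input, and we choose their initial potentials so that they first spike at $T_0+(2j-2+l)h$. There are $n$ targets, which start at $\phi^{-1}(2T_0)$ and thus reach $v=0$ at time $T_0$. All these initial potentials lie in $[-10,0]$. The only weights are from source $(j,l)$ to target $i$, and they equal
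\[
\zeta\,W_{ij}\,\omega_l/h,\qquad(\omega_0,\omega_1,\omega_2)=(1,\,-1-e^{-h},\,e^{-h}).
\]
The rank is at most $r'$. We use the amplitudes $\zeta=0,\zeta_0,\dots,2k\zeta_0$, where $\zeta_0=n^{-30}$. All weights then have modulus at most $1/N$.

\emph{The response of a target.} Measure time from $T_0$. Until the sources spike again, the integral of the current of target $i$ is
\[
Y(t)=\zeta\sum_jW_{ij}\,\psi\big(t-(2j-2)h\big).
\]
Here $h\psi(t)$ equals $1-e^{-t}$ on $[0,h]$, equals $e^{h-t}-e^{-h}$ on $[h,2h]$, and vanishes elsewhere. So the pulses do not overlap, and they end at $\tau=2nh$. On $[0,2h]$ we have $0\le\psi\le1$ and $|\psi(t)-\min(t,2h-t)/h|\le h$. Therefore
\[
\int\psi^\nu=\frac{2h}{\nu+1}+O(\nu h^2)\qquad(\nu\ge1).
\]

The variable $x=v-Y$ solves $\dot x=F(x+Y)$, with $x(0)=0$. Consider this equation for complex $|\zeta|\le1$. Then $|Y|\le k$, so $F(x+Y)$ and $F'(x+Y)$ are $O(n^2)$ as long as $|x|\le1$. Consequently $x=O(n^3h)$ on $[0,\tau]$, and
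\[
x(\tau)=\int_0^\tau F(Y)\,dt+O(n^6h^2).
\]
The function $\phi$ is holomorphic near $0$, with $\phi(x)=T_0-x+O(x^2)$. In the original time, the first spike of the target occurs at
\[
\Psi(\zeta)=T_0+\tau+\phi(x(\tau))=2T_0+\tau-\int_0^\tau F(Y)\,dt+O(n^6h^2).
\]
This is before time $5$, and before the second spikes of the sources, which come after $3T_0$. The function $\Psi$ is holomorphic and bounded by $5$ on the unit disc. Let $\Psi_\nu$ be its Taylor coefficients, and put $m_\nu=\sum_jW_{ij}^\nu\le nk^\nu$. Expanding $F(Y)$ and applying Cauchy's estimate to the error term, we get
\begin{equation}\label{eq:moments}
\Psi_\nu=-\frac{2h\,m_\nu}{(\nu+1)!}+O(n^6h^2)\qquad(2\le\nu\le k).
\end{equation}

\emph{Reading the answer.} Round the initial potentials and the factors of the weights to $O(\log^2n)$ digits. By Lemma~\ref{lem:loop}(ii), this can be done while changing the spike times by at most $\frac12\zeta_0^{2k+1}$. Each initial potential is found in polylogarithmic time by bisection, with $\phi$ evaluated by Theorem~\ref{th:main} for one neuron. Since $A\ge90k$, the simulation error is also at most $\frac12\zeta_0^{2k+1}$.

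The $2k+1$ computed values thus differ by at most $11(2k\zeta_0)^{2k+1}$ from those of the Taylor polynomial of $\Psi$ of degree $2k$. For the nodes $0,\dots,2k$, the moduli of the coefficients of the $l$th Lagrange polynomial sum to at most $(2k+1)\binom{2k}{l}$. Interpolation therefore recovers each $\Psi_\nu$ with $\nu\le k$ within
\[
11\,\zeta_0^{-k}(2k+1)4^k(2k\zeta_0)^{2k+1}
=22k(2k+1)\,\zeta_0\,(16k^2\zeta_0)^k\le h^2.
\]
By \eqref{eq:moments}, we know $m_\nu$ within $O((\nu+1)!\,n^6h)$ for $2\le\nu\le k$. We have $m_0=n$, and the factorization gives $m_1$ for all targets in $O(nr')$ operations.

Write $\prod_{l=1}^k(1-X/l)=\sum_\nu\pi_\nu X^\nu$. The number of zeros in row $i$ of $W$ is $\sum_\nu\pi_\nu m_\nu$. Moreover
\[
\sum_\nu|\pi_\nu|(\nu+1)!\le(k+1)\sum_\nu|\pi_\nu|k^\nu=(k+1)\binom{2k}{k}\le n^3.
\]
We thus know this integer within $O(n^9h)=O(1/n)$, and rounding gives it exactly. Apart from the simulations, the reduction takes time $O(n^{3/2})$. Simulations in time $O(N^{2-\delta})$ would solve the orthogonal vectors problem in time $O(n^{2-\delta}\log n)$, contrary to the choice of $c_*$.
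\end{proof}

\section{Discussion}

For the networks of Theorems~\ref{th:main} and~\ref{th:space}, every spike can be computed to many digits without visiting every synapse. The explosion, which is the main obstacle for fixed time steps, adds only a logarithmic factor to the number of steps. It also helps, since it suppresses the instantaneous influence of one spike on another. Theorem~\ref{th:rank} shows that fast summation of the inputs is not by itself enough. A nonlinear neuron responds to the higher moments of its weights, and precise spike times reveal these moments.

\subsection{Relation to other methods}

Several ingredients are classical. The iteration of $\Gamma$ is waveform relaxation \citep{wr}, which \citet{hahne} applied to gap junctions. The expansion in $\lambda$ is a form of the series of \citet{chen}, and its representation by matrices follows \citet{carleman}. \citet{sb} used Taylor series of polynomial vector fields to simulate neurons. The tree is a variant of the range and segment trees of computational geometry \citep{deberg}, and the partition in Theorem~\ref{th:space} is that of the fast multipole method \citep{gr}.

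For special models, the effects of successive inputs are known to compose within a small family of maps. Identical Riccati units with a common input evolve by one M\"obius transformation \citep{mms}. For leaky neurons, \citet{morrill} and \citet{yang} compose affine or piecewise affine maps in order to parallelize in time. Our construction needs no closed-form solution, allows different parameters in each neuron, and reduces the total work in a recurrent network.

Reductions from orthogonal vectors are known for kernel methods \citep{bis}, and \citet{as} found a transition between almost linear and almost quadratic time for attention. Theorem~\ref{th:rank} follows their pattern. Its specific step is the use of balanced triples of spikes to extract the moments of the weights.

\subsection{Limitations and open questions}

Our bounds are asymptotic. Their constants and exponents are large, and we have not implemented the algorithm. Assumption~\ref{as:weights} excludes balanced networks with weights of order $N^{-1/2}$, and an unstructured dense matrix still needs of order $N^2$ bundles. We do not treat noise, plasticity, or synapses that make the potential itself jump. The threshold $\Theta_0$ in Theorem~\ref{th:quad} may exceed the cutoffs used in practice. Finally, the lower bound uses the fact that $e^v$ has nonzero derivatives of all orders, and we do not know whether it holds for the quartic model.

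\appendix

\section{Bounds on the trajectories that are uniform in time}\label{app:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
We let $R$ be large, and write $o(R)$ for quantities that depend only on $F,L,R$ and are negligible compared with $R$. Until $R$ is fixed, the constants $C$ do not depend on it. Put $y=w-I-g+C_0$, so that $\dot v=H(v)-y$. We work on an initial time interval on which $|w|,|g|\le R$, and hence $|y|\le3R$.

Let $\underline v$ and $\overline v$ be the largest solutions of $H=R$ and $H=6R$. For large $R$, we have $H\le R$ on $[L,\underline v]$ and $H\ge6R$ on $[\overline v,\infty)$. Moreover $\underline v\to\infty$ and $\overline v=o(R)$. Take $\eta_0=\min(1,\phi(\underline v))$, so that no reset occurs below $\underline v$.

Between two spikes the potential must cross $[L,\underline v]$. Its speed there is at most $4R$, and its jumps total at most $1$. The interspike intervals are therefore at least
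\[
h_0=\frac{\underline v-L-1}{4R},\qquad\text{and}\qquad\frac1{h_0}=o(R).
\]
Set $G=1+L/(1-e^{-h_0/L})$. Then $G=o(R)$, and (i) follows from Assumption~\ref{as:weights} by summing a geometric series. From now on assume $|g|\le G$.

Above $\overline v$ we have $\dot v\ge H/2$. Thus $\beta(\max(v,\overline v))$ decreases at rate at least $v/2$ when $v>\overline v$, and is constant when $v<\overline v$. It increases by at most $\beta(0)$ at a reset, and by at most $C$ over all jumps. On every time window of length at most one, it follows that
\begin{equation}\label{eq:window}
\int v^+\le\overline v+C+2\beta(0)(2+1/h_0)=o(R).
\end{equation}
Since $a\ge1/L$ and $b\ge0$, variation of constants gives
\[
w(t)\le L+1+L^2\int_0^te^{-(t-s)/L}v^+(s)\,ds+L\sum_{n\ge0}e^{-nh_0/L}\le\overline w,
\]
with $\overline w=o(R)$. As $H(v)\ge|v|-C$, we have $\dot v>0$ whenever $v<-(\overline w+G+C)$. Hence $v\ge-o(R)$. Variation of constants then gives $w\ge-o(R)$.

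Fix $R>2L+4$ so large that $G$ and these bounds on $|w|$ and $v^-$ are at most $R/2$. At any instant $w$ changes by at most $L+1$, so the condition $|w|\le R$ can never fail. The solution can become unbounded only through $v\to+\infty$. In that case $w$ has a limit by \eqref{eq:window}, and the reset is well defined. The bound on $\int|v|$ also follows from \eqref{eq:window}. This proves (ii).

For (iii), apply the same continuation argument to all neurons together. As long as all $|w_i|$ and $|g_i|$ are at most $R$, the interspike intervals are at least $h_0$. Then $|g_i|\le G\le R/2$ and $|w_i|\le R/2$, so these conditions persist.
\end{proof}

\section{Comparison of two trajectories through their explosions}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We use the coordinates $X=(\phi,\Omega)$, where $\phi=\phi(v)$ and $\Omega=w+ab\beta(v)$. With $y=w-I-g+C_0$, the equations become
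\[
\dot\phi=-1+\frac{y}{H(v)},\qquad
\dot\Omega=-ab\,v^--aw+ab\,\frac{v^+y}{H(v)}.
\]
A spike occurs at $\phi=0$. The reset sends $(0,\Omega)$ to $(\phi(c),\Omega+d+ab\beta(c))$, and so preserves distances. An intervention is a jump of $X$ of size at most $C$ times its cost, followed by a reset if it leads to $\phi=0$. By Lemma~\ref{lem:bounds}, we have $|\dot X|\le C$, and $\dot\phi\le-1/2$ when $\phi$ is below a positive constant.

Since $\partial_\phi=-H\partial_v$, we have almost everywhere
\[
\partial_\phi\frac1H=\frac{H'}H,\quad
\partial_\phi\beta=v^+,\quad
\partial_\phi\frac{v^+}H=\frac{v^+H'}H-\mathbf 1_{v>0},\quad
\partial_\phi v^-=H\mathbf 1_{v<0}.
\]
For $v\ge-R$ we also have $|H'|/H\le C$ and $(1+|v|)/H\le C\phi^{2/3}$. Changing first the input at the state $X$, and then the state, we obtain
\begin{equation}\label{eq:gronwall}
|\dot X-\dot{\tilde X}|\le C(1+|v|+|\tilde v|)\,|X-\tilde X|+C\phi^{2/3}|g-\tilde g|.
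\end{equation}
By Lemma~\ref{lem:bounds}, the coefficient of $|X-\tilde X|$ has integral at most $C(1+t-s)$ over $[s,t]$.

By symmetry we may assume $t_*=t^n<\tilde t^n\le T$. In case (ii), $\phi$ reaches zero at time $t_*$ and moves at bounded speed between resets, so $\phi(v(s))\le C(t_*-s)$ for $s<t_*$. In case (i), the last term of \eqref{eq:gronwall} vanishes. In both cases that term is at most $Cf(s)$ before $t_*$, where
\[
f(s)=(t_*-s)^{2/3}|g(s)-\tilde g(s)|.
\]

For $1\le l\le n$, let $s_l=\min(t^l,\tilde t^l)$ and $s_l'=\max(t^l,\tilde t^l)$, and put $s_0=s_0'=0$. Then $s_l-s_{l-1}\ge h_0$ for $2\le l\le n$. For a large constant $C_3$, define $\mathcal E_0=0$ and
\[
\mathcal E_l=C_3\Big(e^{C_3(s_l-s_{l-1})}\mathcal E_{l-1}+e^{C_3T}\eta+\int_{s_{l-1}}^{s_l}e^{C_3(s_l-s)}f(s)\,ds\Big).
\]
This sequence is nondecreasing. The spacing of the $s_l$ lets us absorb the repeated factors $C_3$ into exponentials, which gives
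\begin{equation}\label{eq:En}
\mathcal E_n\le e^{CT}\eta+C\int_0^{t_*}e^{C(t_*-s)}f(s)\,ds.
\end{equation}

Suppose first that $\mathcal E_n\le\eps_0$, where $\eps_0<h_0$ is a small constant. We prove by induction that $s_l'-s_l\le\mathcal E_l$, and, for $l<n$, that $|X-\tilde X|\le\mathcal E_l$ just after $s_l'$. The trajectories coincide initially.

Neither trajectory spikes in $(s_{l-1}',s_l)$. By \eqref{eq:gronwall} and Gronwall's lemma, their distance at $s_l$, before the reset, is at most
\[
x_l=C\Big(e^{C(s_l-s_{l-1})}\mathcal E_{l-1}+e^{CT}\eta+\int_{s_{l-1}}^{s_l}e^{C(s_l-s)}f(s)\,ds\Big),
\]
with $C$ independent of $C_3$. One trajectory has $\phi=0$ at that time, so the other has $\phi\le x_l$. This is small, and the interventions have total size at most $C\eta\le Cx_l$. The other trajectory therefore spikes within a time $Cx_l$, unless time $T$ comes first. In either case $s_l'-s_l\le Cx_l$.

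If $l<n$, then $s_l\le T-h_0$, so the second trajectory does spike. During $[s_l,s_l']$ both trajectories move at bounded speed, and the first does not spike again. Since the reset preserves distances, they are within $Cx_l$ of each other just after $s_l'$. For large $C_3$ we have $Cx_l\le\mathcal E_l$, which completes the induction.

If instead $\mathcal E_n>\eps_0$, then $|t^n-\tilde t^n|\le T\le T\mathcal E_n/\eps_0$. In all cases $|t^n-\tilde t^n|\le CT\mathcal E_n$, and both assertions follow from \eqref{eq:En}.
\end{proof}

\end{document}
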